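# The exact exponent for reconstructing a random string from summary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *trace reconstruction*, a binary string of length $n$ is sent many times through a channel that deletes each bit independently with probability $\delta$. The simplest summary of the outputs is the vector of column sums, which records how many traces have a one in each position. We ask how many traces are needed to recover a uniformly random string from this summary.

For every constant $\delta\in(0,1)$ we show that there is a sharp threshold at $\exp((\kappa+o(1))n^{1/3})$ traces, where $\kappa^3=(3\pi\ln 2)^2\delta/(1-\delta)$. Above it, the $L_1$ integer program of Holenstein, Mitzenmacher, Panigrahy and Wieder recovers every bit with high probability. Below it, every algorithm fails with high probability, even when given the exact column sums. We also find the exact exponent of the distance from the mean trace of a random string to the nearest other mean trace.

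## 1 Introduction

A *trace* of a string $x\in\{0,1\}^n$ is obtained by deleting each bit independently with a fixed probability $\delta$. Pad $m$ independent traces on the right with zeros and add them, obtaining the *column sums* $S\in\mathbb Z^n$. The expectation of $S/m$ is a linear function $Mx$ of the string, called its *mean trace*.

Holenstein, Mitzenmacher, Panigrahy and Wieder [12] showed that, for small $\delta$, random strings are easy to reconstruct if one may inspect individual traces. They also showed that specially built strings defeat the integer program that minimizes $\|Mx-S/m\|_1$. We ask how well summary statistics do on a *random* string $X$. The answer is governed by the constant

$$\kappa=\Big((3\pi\ln 2)^2\,\frac{\delta}{1-\delta}\Big)^{1/3}\approx 3.49\,\Big(\frac{\delta}{1-\delta}\Big)^{1/3}.$$

Our main result has two halves. If $m\ge\exp(cn^{1/3})$ with $c>\kappa$, the integer program returns $X$ with probability $1-o(1)$ (Theorem 2.1). If $m\le\exp(cn^{1/3})$ with $c<\kappa$, every function of $S$ equals $X$ with probability $o(1)$ (Theorem 4.1). Along the way we show that, with probability $1-o(1)$,

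$$\min_{x\ne X}\|MX-Mx\|_1=\exp\big(-(\kappa/2+o(1))\,n^{1/3}\big).$$

A lower bound for the column sums does not follow from a bound on this distance, since the sampling noise in $S$ also depends on the string. The possibility of using more than $L_1$ distance was left open in [12, Section 4.1]. For reconstructing a random string from column sums, we show that it gains nothing, even in the leading constant of the exponent.

### 1.1 Background and previous work

The problem was introduced in this form by Batu, Kannan, Khanna and McGregor [1]. With access to whole traces, $\exp(O(\log^{1/3}n))$ of them suffice for random strings [11]. For worst-case strings, recent work gives a quasipolynomial upper bound [4] and a superpolynomial lower bound [15].

The closest results are those of De, O'Donnell and Servedio [6] and of Nazarov and Peres [14]. Building on [2, 3], they showed that the smallest distance between two mean traces is $\exp(-\Theta(n^{1/3}))$. The constants in their two bounds do not match, and their lower bounds are for worst-case strings. Neither lower bound covers the vector $S$: in [6] the algorithm receives an adversarial approximation of the mean trace, and in [14] each column is considered separately. For random strings, Chen, De, Lee and Servedio [5] proved that statistical queries to $\ell$ trace bits need tolerance $O(\ell/\sqrt n)$.

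We borrow several ideas. The generating function (1) below, and the use of complex analysis on it, come from [6, 14]. Close pairs of strings are classically found by pigeonhole, as in [3]. The plan of Section 3 is modeled on Hochman's work on self-similar measures [9], where separation is played against the growth of entropy under convolution. Kittle [13] used Fisher information in that setting. Appendix C uses the alternating block of [12].

Throughout, $p=1-\delta$, positions are numbered from $0$, and entropy is in nats. Implied constants may depend on $\delta$ and other fixed parameters. We identify a sequence $f$ with the series $f(z)=\sum f_kz^k$. The binomial theorem gives

$$\sum_j (Mf)_j\,w^j=p\,f(\delta+pw),\qquad\text{and}\qquad |\delta+pw|^2=1-\delta p|1-w|^2\ \text{ for } |w|=1. \tag{1}$$

## 2 An upper bound for random $X$ and every $\delta$

**Theorem 2.1.** *Fix $c>\kappa$ and let $X$ be uniform in $\{0,1\}^n$. With probability $1-o(1)$, every binary $x\neq X$ satisfies $\|MX-Mx\|_1>\exp(-cn^{1/3}/2)$. If $m\ge\exp(cn^{1/3})$, then with probability $1-o(1)$ the string $X$ is the unique minimizer of $\|Mx-S/m\|_1$ over $\{0,1\}^n$.*

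### 2.1 Intuition

Near the end of the string, $M$ damps frequency $\theta$ by about $\exp(-\delta n\theta^2/2p)$. With $m=\exp(cn^{1/3})$, the usual formula for Gaussian channels with memory (see [8]) says that a Gaussian input would convey

$$\frac1{4\pi}\int\Big(cn^{1/3}-\frac{\delta n\theta^2}{p}\Big)_+d\theta=\frac{c^{3/2}}{3\pi}\sqrt{\frac p\delta}=:R(c) \tag{2}$$

nats per symbol. The constant $\kappa$ solves $R(\kappa)=\ln2$. However, $M$ is one fixed matrix, so there is no random coding argument to show that bits behave as well as Gaussians.

We first pass to a limit around the first position where two confusable strings differ. The following theorem, proved in Section 3, handles this limit.

**Theorem 2.2.** *Let $\nu$ be a law on $\mathbb Z$ with finite variance and entropy $H$, and let $T>2H$. Let $\xi,\xi'$ be arbitrarily coupled infinite sequences, each i.i.d. with law $\nu$. Suppose that almost surely $f=\xi-\xi'$ is bounded and $f(r)=O(e^{-T/(1-r)})$ as $r\uparrow1$. Then $\xi_0=\xi_0'$ almost surely.*

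This shows that each symbol has uncertainty $o(1)$ given the earlier ones. It gives no rate, so it allows no union bound over positions, and it leaves room for $2^{o(n)}$ competitors. Sparse differences are a real concern. Euler's series $\prod_{k\ge1}(1-z^k)$ has coefficients in $\{0,\pm1\}$, only $O(\sqrt\ell)$ of the first $\ell$ are nonzero, and it decays as above for every $T<\pi^2/6$. Note that $\pi^2/6>2\ln2$.

To get exact recovery, we split the dangerous differences of weight $s$ into few classes, each of which branches at only $O(s)$ positions. Theorem 2.2, applied to a slightly enriched source, shows that a class even approximately fits $X$ with probability at most $1/2$. Talagrand's inequality then makes an exact fit exponentially unlikely in $s$.

### 2.2 Quiet differences

Fix $c>\kappa$ and $T\in(2\ln2,\,2R(c))$, and let $\tau=\exp(-cn^{1/3}/2)$. We assume that $n$ is large.

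**Definition 2.3.** *A vector $f\in\{0,\pm1,\pm2\}^n$ is* quiet *if $\|Mf\|_1\le2\tau$.*

**Lemma 2.4.** *There is a constant $C$ such that, if $f$ is quiet and $f(z)=z^i\tilde f(z)$ for a polynomial $\tilde f$ and some $i<n$, then $|\tilde f(r)|\le Ce^{-T/(1-r)}$ for $\delta\le r\le1-n^{-1/4}$.*

*Proof.* Let $w=e^{\mathrm i\theta}$ and $z=\delta+pw$. By (1),
$$|\tilde f(z)|\le\frac2{1-|z|}\le\frac4{\delta p|1-w|^2}\qquad\text{and}\qquad|\tilde f(z)|\le\frac{2\tau}{p|z|^n}.$$
Hence $|(1-w)^2\tilde f(z)|\le\frac8{\delta p}e^{-\omega(\theta)}$, where $\omega=(cn^{1/3}/2+n\ln|z|)_+$. The function $\omega$ is supported on $|\theta|=O(n^{-1/3})$. In that range it equals $\frac12(cn^{1/3}-\delta pn\theta^2)_++o(1)$, so $\frac1{2\pi}\int\omega=R(c)/p+o(1)$.

Put $\rho=(r-\delta)/p$. Since $1-\rho\ge n^{-1/4}$, the Poisson kernel at $\rho$ equals $(1+o(1))\frac{1+\rho}{1-\rho}$ on the support of $\omega$, and $\frac{1+\rho}{1-\rho}=\frac{2p}{1-r}-1$. Subharmonicity gives
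$$\ln|(1-\rho)^2\tilde f(r)|\le O(1)-\frac{2R(c)-o(1)}{1-r}.$$
The lemma follows because $T<2R(c)$. □

Let $j_1=\lfloor\frac13\log_2n\rfloor$. The next lemma is a power sum estimate of Turán's type.

**Lemma 2.5.** *There is a constant $j_0$ such that, for $j_0\le j\le j_1$, a nonzero quiet vector whose first nonzero entry is at $i$ has at least $2j^2$ nonzero entries in $[i,i+2^j)$.*

*Proof.* Suppose the terms of $\tilde f$ of degree below $2^j$ form $g(z)=\sum_{l<w}a_lz^{k_l}$, with $k_0=0$ and $w<2j^2$. Let $h=2^{-j/2}$ and $Q(y)=\prod_{1\le l<w}(y-e^{-hk_l})=\sum_tQ_ty^t$. Then
$$\sum_tQ_t\,g(e^{-(t+1)h})=a_0Q(1).$$
We have $|a_0Q(1)|\ge(h/2)^w$ and $\sum|Q_t|\le2^w$. So some $r=e^{-th}$ with $1\le t\le w$ has $|g(r)|\ge(h/4)^w\ge e^{-O(j^3)}$. On the other hand, Lemma 2.4 gives
$$|g(r)|\le Ce^{-T/(wh)}+\frac{2e^{-h2^j}}{1-e^{-h}}\le\exp(-\Omega(2^{j/2}/j^2)).$$
This is a contradiction for large $j$. □

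For $s\ge1$, let $\mathcal F_s$ be the set of $f\in\{0,\pm1\}^n$ with exactly $s$ nonzero entries and $\|Mf\|_1\le\tau$. By Lemma 2.5 it is empty unless $s\ge2j_1^2$.

**Lemma 2.6.** *For every $\eta>0$ there is a $K$ such that, for large $n$, each $\mathcal F_s$ can be split into at most $e^{\eta s}$ classes with the following property. For each class $\mathcal C$ there is a set $\sigma$ of at most $Ks$ positions such that any two distinct members of $\mathcal C\cup\{0\}$ first differ at a position in $\sigma$.*

*Proof.* A *block of level $j$* is an interval $[t2^j,(t+1)2^j)$. Call it *heavy* for $f$ if it and the next block together contain at least $j^2$ nonzero entries. At most $2s/j^2$ blocks of level $j$ are heavy. Let $\mathcal A_j$ be the set of heavy blocks of level $j$ whose ancestors up to level $j_1$ are all heavy. Classify $f$ by the list $(\mathcal A_j)_{j_0\le j\le j_1}$.

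There are at most $(n+1)^{2s/j_1^2}=e^{o(s)}$ choices for $\mathcal A_{j_1}$. Given $\mathcal A_j$, there are at most $4^{2s/j^2}$ choices for $\mathcal A_{j-1}$. After increasing the constant $j_0$, there are at most $e^{\eta s}$ classes. Let $\sigma$ be the union of the blocks in $\mathcal A_{j_0}$, so that $|\sigma|\le2^{j_0+1}s$.

Suppose $f,f'\in\mathcal C\cup\{0\}$ first differ at $i\notin\sigma$. Take the largest $j\le j_1$ for which the block containing $i$ is not in $\mathcal A_j$. This block is heavy for neither vector. Thus the quiet vector $f-f'$ has fewer than $2j^2$ nonzero entries in $[i,i+2^j)$, contradicting Lemma 2.5. □

### 2.3 Exact recovery

We enrich the source by occasionally pushing a bit outward. Let $G_i\ge0$ be i.i.d., independent of $X$, with $\Pr[G_i\ge k]=q^k$, and set
$$\xi_i=X_i+(2X_i-1)G_i.$$
The law of $\xi_i$ is $\nu(k)=\frac{1-q}2q^{d(k)}$, where $d(k)$ is the distance from $k$ to $\{0,1\}$. Fix $q<1/e$ so small that $2H(\nu)<T$.

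**Lemma 2.7.** *There is a sequence $\beta_n\to0$ such that the following holds. For every random $f\in\{0,\pm1\}^n$ with $\|Mf\|_1\le\tau$, coupled arbitrarily with $\xi$, and every $i<n$,*
$$H(\xi_i\mid\xi_{<i},\ \xi-f)\le\beta_n.$$

*Proof.* Suppose that along a sequence of choices of $(n,i,f)$ with $n\to\infty$ this entropy is bounded below. Let $(\xi',f')$ be a conditionally independent copy of $(\xi,f)$ given $(\xi_{<i},\xi-f)$. Under this conditioning $\xi_i$ takes at most three values. By Fano's inequality, $\Pr[\xi_i\ne\xi_i']$ is bounded below.

The vector $\xi-\xi'=f-f'$ is quiet and vanishes before $i$. Remove the first $i$ entries of both sequences, and append to both a common independent i.i.d. tail. The marginals are now fixed, so a subsequence of these couplings converges weakly. In the limit the difference is bounded by $2$, it obeys the bound of Lemma 2.4 for all $r\in[\delta,1)$, and its first entry is nonzero with positive probability. This contradicts Theorem 2.2. □

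*Proof of Theorem 2.1.* Apply Lemma 2.6 with $\eta=q^2/128$, and fix a class $\mathcal C\subseteq\mathcal F_s$. A *conflict* between $x$ and $f$ is a position with $x_i-f_i\notin\{0,1\}$. Let $E$ be the set of strings that have at most $qs/4$ conflicts with some $f\in\mathcal C$. Choose such an $f(x)$ for each $x\in E$, and let $f(x)=0$ otherwise.

Put $y=\xi-f(X)$, which is a function of $\xi$. For $i\notin\sigma$, the earlier entries of $f(X)$ determine its $i$th entry. The chain rule and Lemma 2.7 therefore give $H(\xi\mid y)\le\beta_nKs$. Since $H(y)\le-\mathbb E\sum_i\ln\nu(y_i)$, we also have
$$H(\xi\mid y)=H(\xi)-H(y)\ge\ln(1/q)\ \mathbb E\sum_i\big(d(\xi_i)-d(y_i)\big).$$
Given $X\in E$, each conflict contributes $-1$ to the sum. Every other position in the support of $f(X)$ contributes $1$ if $G_i\ge1$, and $0$ otherwise. The conditional expectation is thus at least $q(1-q/4)s-qs/4\ge qs/2$. It follows that $\Pr[E]\le2K\beta_n/q\le1/2$.

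Talagrand's inequality [16, Theorem 4.1.1] states that, for any set $F$,
$$\Pr[F]\,\Pr[d_{\rm conv}(X,F)\ge t]\le e^{-t^2/4},\qquad d_{\rm conv}(x,F)=\sup_{\|\alpha\|_2=1}\ \min_{x'\in F}\sum_{i:\,x_i\ne x_i'}|\alpha_i|.$$
Suppose $x$ has no conflict with some $f\in\mathcal C$. Then every string outside $E$ differs from $x$ in more than $qs/4$ positions of the support of $f$, so $d_{\rm conv}(x,E^c)\ge q\sqrt s/4$. Such strings $x$ have total probability at most $2e^{-q^2s/64}$.

If $x\ne X$ and $\|MX-Mx\|_1\le\tau$, then $X-x$ lies in some $\mathcal F_s$ and has no conflict with $X$. The probability that such an $x$ exists is at most $\sum_{s\ge2j_1^2}2e^{-q^2s/128}=o(1)$.

For the second assertion, apply the first with a constant strictly between $\kappa$ and $c$, and use $\mathbb E\|S/m-MX\|_1\le n/\sqrt m$. □

## 3 Power series with independent coefficients

In this section we prove Theorem 2.2. We subtract the mean, so that the $\xi_k$ are centered and lie in a translate of $\mathbb Z$. Let $v$ be their variance.

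### 3.1 A Gaussian channel

Let $\varphi_k(t)=e^{-t/2}L_k(t)$ be the Laguerre functions, an orthonormal basis of $L^2(0,\infty)$. The Laplace transform of $\varphi_k$ at $\zeta$ is
$$(1-z)z^k,\qquad\text{where }\ \zeta=\frac1{1-z}-\frac12. \tag{3}$$
The isometry $A:\varphi_k\mapsto\varphi_{k+1}$ is given by $(Ag)(t)=g(t)-\int_0^te^{-(t-t')/2}g(t')\,dt'$.

The same formula defines an operator on $\mathcal H=L^2(0,T)$, to which we now restrict all functions. There $A$ has the bounded inverse $(Bg)(t)=g(t)+\int_0^te^{(t-t')/2}g(t')\,dt'$. For $k\ge1$ let
$$u_k=B^k\varphi_0=e^{t/2}\sum_j\binom{k-1}j\frac{t^j}{j!},\qquad U_{a,b}=\sum_{a<k\le b}\xi_ku_k. \tag{4}$$
Then $BU_{a,b}$ has the law of $U_{a+1,b+1}$.

For $e\in\mathcal H$ put $\Xi(e)=\sum_k\xi_k\langle\varphi_k,e\rangle$. This series converges almost surely and in $L^2$, and has variance $v\|e\|^2$. The same series with standard normal coefficients is a *white noise* $N$. Operators act on these processes through their adjoints. Let $\iota(T)=I(\xi_0;\Xi)$, which is nondecreasing in $T$.

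The following lemma is proved in Appendix A.

**Lemma 3.1.** *If $f$ is a bounded sequence with $f(r)=O(e^{-T/(1-r)})$, then $\sum_kf_k\langle\varphi_k,e\rangle=0$ for every smooth $e$ compactly supported in $(0,T)$.*

So the two sequences in Theorem 2.2 define the same process $\Xi$. It suffices to prove that $\iota(T)=H$, since then $\xi_0$ is a function of $\Xi$.

Below, $U$ and $V$ are independent, square-integrable random vectors in finite-dimensional subspaces of $\mathcal H$, and $N$ is independent of both. Define
$$\Phi(U)=I(U;U+N),\qquad\rho_U(e)=\mathbb E[N(e)\mid U+N],\qquad\langle e,J_Ue'\rangle=\mathbb E\,\rho_U(e)\rho_U(e').$$
Thus $J_U$ is the Fisher information of $U+N$, and $0\le J_U\le\mathrm{Id}$. The least mean square error in estimating $N(e)$ from $U+N$ is $\langle e,(\mathrm{Id}-J_U)e\rangle$. We use three standard facts.

1. $\Phi(U)\le\Phi(U+V)$, and $\Phi(U)\le\Phi(U/\varepsilon)$ for $0<\varepsilon<1$. Also $\Phi(U)\le\frac12\mathbb E\|U\|^2$, and this bound survives conditioning on anything independent of $N$.
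2. $\rho_{U+V}(e)=\mathbb E[\rho_V(e)\mid U+V+N]$. Hence $J_{U+V}\le J_V$, and $\mathbb E(\rho_V(e)-\rho_{U+V}(e))^2=\langle e,(J_V-J_{U+V})e\rangle$.
3. If $G$ is an independent centered Gaussian vector of finite rank, then $I(G;G+U+N)\le\frac12\mathbb E\langle G,J_UG\rangle$. This follows by integrating de Bruijn's identity and using Fact 2.

### 3.2 Fisher information under convolution

The next lemma shows that adding $U$ lowers the Fisher information if $U$ is still uncertain at a much finer scale in the relevant direction. It does not depend on the dimension.

**Lemma 3.2.** *Let $\|e\|\le1$, $0<\varepsilon<1$ and $\Delta=\langle e,(J_V-J_{U+V})e\rangle^{1/2}$. Then*
$$\|(\mathrm{Id}-J_{U/\varepsilon})^{1/2}J_Ve\|\le\varepsilon+\Delta/\varepsilon.$$

*Proof.* Write $N=\varepsilon N'+\sqrt{1-\varepsilon^2}\,N''$ with independent white noises. The variable $\mathbb E[\rho_V(e)\mid N]$ has mean zero and $L^2$ norm at most $1$. The linear part of its Hermite expansion is $N(J_Ve)$. Conditioning on $N'$ multiplies the part of degree $k$ by $\varepsilon^k$. So $\mathbb E[\rho_V(e)\mid U,N']$ is within $\varepsilon^2$ of $\varepsilon N'(J_Ve)$ in $L^2$.

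By Fact 2, it is also within $\Delta$ of $\mathbb E[\rho_{U+V}(e)\mid U,N']$, which is a function of $U+\varepsilon N'$. Hence $N'(J_Ve)$ is within $\varepsilon+\Delta/\varepsilon$ of a function of $U/\varepsilon+N'$. □

**Lemma 3.3.** *Let $g$ be an independent standard normal variable. Then*

*(a) $\Phi(BU)-\Phi(U)=T/2-I(g;\,gu_1+BU+N)$;*

*(b) $\Phi(BU)-\Phi(U)\le e^T\langle\varphi_0,(\mathrm{Id}-J_U)\varphi_0\rangle$;*

*(c) $\langle Ae,J_UAe\rangle\le\langle e,J_{BU}e\rangle$ for all $e\in\mathcal H$.*

*Proof.* Write $N=\sum g_k\varphi_k$, $g=g_0$ and $N'=\sum g_{k+1}\varphi_k$. Then
$$Z:=B(U+N)=gu_1+BU+N'.$$
The variable $g$ is $N(\varphi_0)$ plus a normal variable of variance $e^{-T}$ independent of $N$. In particular $I(g;Z\mid U)=T/2$. Expanding $I(U,g;Z)$ in both orders gives $\Phi(U)+T/2=I(g;Z)+\Phi(BU)$, which is (a).

For (b), use $I(g;Z)\ge-\frac12\ln\mathbb E\operatorname{Var}(g\mid Z)$ and $\mathbb E\operatorname{Var}(g\mid Z)=e^{-T}+\langle\varphi_0,(\mathrm{Id}-J_U)\varphi_0\rangle$.

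For (c), note that $\mathbb E[N'(e)\mid N]=N(Ae)$, so $\rho_U(Ae)=\mathbb E[N'(e)\mid Z]$. Its second moment is $\langle e,J_{BU+gu_1}e\rangle\le\langle e,J_{BU}e\rangle$. □

### 3.3 Blocks of coefficients

We compare the information carried by a block of coefficients before and after many applications of $B$.

**Lemma 3.4.** *For fixed $\varepsilon>0$, we have $\Phi(U_{0,\ell}/\varepsilon)\le\ell\,\iota(T)+o(\ell)$.*

*Proof.* We have $B^\ell\Xi=U+\Xi'$, where $U=\sum_{k<\ell}\xi_ku_{\ell-k}$ has the law of $U_{0,\ell}$ and $\Xi'$ is an independent copy of $\Xi$. Since $B$ is invertible, $I(\xi_k;\Xi\mid\xi_{<k})=\iota(T)$ for each $k$. Hence $I(U;\Xi)\le\ell\,\iota(T)$.

Let $P$ project onto the span of $e^{t/2}t^j$ for $j\le\ell^{2/3}$. By (4), for $k\le\ell$,
$$\|u_k-Pu_k\|=O\Big(\sum_{j>\ell^{2/3}}\frac{(\ell T)^j}{j!^2}\Big)=o(1).$$
So $Q=P(U+\Xi')$ is a function of $\Xi$ with $\mathbb E\|U-Q\|^2=o(\ell)$. By Fact 1,
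$$I(U;U+\varepsilon N)\le I(U;Q)+I(U-Q;\,U-Q+\varepsilon N\mid Q)\le\ell\,\iota(T)+o(\ell).\qquad\square$$

The next lemma is the only place in this section where integrality is used. Its proof is in Appendix A.

**Lemma 3.5.** *For every $\eta>0$ there is an integer $C\ge1$ such that $\Phi(U_{Cs,Cs+s})\ge(H-\eta)s$ for all large $s$.*

Write $J_{a,b}=J_{U_{a,b}}$. By Fact 2 these operators decrease in $b$, so they converge strongly to an operator $J_a$.

**Lemma 3.6.** *If $\iota(T)<H$, there is a $T_1\in[0,T)$ such that every $J_a$, $a\ge1$, vanishes on $L^2(T_1,T)$.*

*Proof.* Let $\mathcal V=\bigcap_{a\ge1}\ker J_a$. By Lemma 3.3(c), this closed subspace is invariant under $A$. Multiplication by $e^{t/2}$ conjugates $\mathrm{Id}-A$ to the Volterra operator $g\mapsto\int_0^tg$. The closed invariant subspaces of that operator are exactly the spaces $L^2(T_1,T)$, $0\le T_1\le T$ [7]. It remains to show that $\mathcal V\ne\{0\}$.

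Choose $\eta\in(0,1)$ with $(1+\eta)\iota(T)<H-2\eta$, and take $C$ from Lemma 3.5. Fix $\varepsilon<1$ and consider $\Phi(U_{b,b+s}/\varepsilon)$ for large $s$. At $b=\lceil\eta s\rceil$ it is at most $(H-2\eta)s$, by Fact 1 and Lemma 3.4. At $b=Cs$ it is at least $(H-\eta)s$. So at some step between these values it increases by at least $\eta/C$. By Lemma 3.3(b), there are therefore arbitrarily large $b$, with accompanying $s$, for which $\Gamma=\mathrm{Id}-J_{U_{b,b+s}/\varepsilon}$ satisfies
$$\langle\varphi_0,\Gamma\varphi_0\rangle\ge c_0:=e^{-T}\eta/C.$$
The constant $c_0$ does not depend on $\varepsilon$.

Let $e_1,e_2,\dots$ be dense in the unit ball of $\mathcal H$. For each $j\ge2$, take $\varepsilon=1/j$ and such a triple $(b_j,s_j,\Gamma_j)$. Choose $b_j>j$ so large that $\langle e_l,(J_{a,b_j}-J_a)e_l\rangle\le j^{-4}$ for all $a,l\le j$. Lemma 3.2, with $V=U_{a,b_j}$ and $U=U_{b_j,b_j+s_j}$, gives $\|\Gamma_j^{1/2}J_{a,b_j}e_l\|\le2/j$. Hence $\Gamma_jJ_ae_l\to0$ for all $a$ and $l$.

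Let $w$ be a weak limit point of $\Gamma_j\varphi_0$. Then $\langle w,J_ae_l\rangle=0$ for all $a$ and $l$, so $w\in\mathcal V$. Also $\langle w,\varphi_0\rangle\ge c_0$, so $w\ne0$. □

*Proof of Theorem 2.2.* Suppose that $\iota(T)<H$. For $t\le T$, let $D_a(t)$ be the mutual information between $g$ and the restriction of $gu_1+U_{1,a}+N$ to $(0,t)$. It is nonincreasing in $a$ and nondecreasing in $t$. By Fact 1 it is continuous in $t$. Thus $D=\inf_aD_a$ is nondecreasing and right-continuous, with $D(0)=0$.

We claim that $D(T)=D(T_1)$, with $T_1$ from Lemma 3.6. Fix $a$. Let $G$ be $\lambda$ times an independent standard Gaussian vector in the span of the functions $u_k1_{(T_1,T)}$, $k\le a$. Put $Z=gu_1+U_{1,a}$. For $b>a$, the chain rule and data processing give
$$D(T)\le I(g;Z+U_{a,b}+N)\le I(g;Z+G+N)+I(G;G+U_{a,b}+N).$$
The last term tends to $0$ as $b\to\infty$, by Fact 3 and Lemma 3.6. The term before it is at most $D_a(T_1)+\mathbb E\|Z\|^2/2\lambda^2$, by Fact 1 with $G$ as the noise on $(T_1,T)$. Letting $\lambda\to\infty$ and then $a\to\infty$ proves the claim.

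By right-continuity there is a least $T_0$ with $D(T_0)=D(T)$. If $T_0>0$, then $\iota(T_0)<H$, and the claim applied at $T_0$ contradicts minimality. So $D(T)=0$.

Finally, Fact 1 and Lemma 3.3(a) give
$$\Phi(U_{0,\ell+1})\ge\Phi(U_{1,\ell+1})=\Phi(U_{0,\ell})+T/2-D_{\ell+1}(T).$$
Summing over $\ell$ and using Lemma 3.4, we get $\iota(T)\ge T/2>H$, a contradiction. □

## 4 Lower bounds for column sums

**Theorem 4.1.** *Fix $0<c<\kappa$ and let $X$ be uniform in $\{0,1\}^n$.*

*(a) With probability $1-e^{-\Omega(n)}$, some binary $x\ne X$ has $\|MX-Mx\|_1\le\exp(-cn^{1/3}/2)$.*

*(b) For every $m\le\exp(cn^{1/3})$, every algorithm that is given $S$, $n$, $m$ and $\delta$ outputs $X$ with probability $o(1)$.*

### 4.1 Counting mean traces

Again let $\tau=\exp(-cn^{1/3}/2)$. Choose a small $\gamma>0$ with $R(c)/\sqrt{1-2\gamma}<\ln2$. Let $W$ be the set of positions in $[(1-2\gamma)n,(1-\gamma)n)$.

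Continue the deletion process past position $n$, and let $\pi_j$ be the position from which column $j$ comes. Then $(Mf)_j=\mathbb Ef_{\pi_j}$, with $f$ extended by zeros. Since $\pi_j+1$ is a sum of $j+1$ independent geometric variables,
$$|\mathbb Ee^{\mathrm i\theta\pi_j}|^2=\big(1+4\delta p^{-2}\sin^2(\theta/2)\big)^{-(j+1)}. \tag{5}$$

**Lemma 4.2.** *The set $\{0,1\}^W$ can be split into $2^{|W|}e^{-\Omega(n)}$ cells so that $\|M(x-x')\|_1\le\tau$ whenever $x,x'$ agree outside $W$ and their restrictions to $W$ share a cell.*

*Proof.* Let $f=x-x'$. Except with probability $e^{-\Omega(\sqrt n)}$, we have $|\pi_j-j/p|\le n^{3/4}$ for all $j<n$. Errors of this size are negligible compared with $\tau/n$. So we need only consider columns with $j/p$ within $n^{3/4}$ of $W$. For these we may replace $f$ by its periodic extension with period $L=|W|+\lceil3n^{3/4}\rceil$.

Let $b(\theta)^2$ be the value of (5) at the first such column. Fourier inversion gives, up to a negligible error,
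$$|(Mf)_j|\le\max_\theta\,b(\theta)|f(e^{\mathrm i\theta})|,\qquad\theta\in[0,\pi]\cap\tfrac{2\pi}L\mathbb Z.$$
Frequencies with $b(\theta)\le\tau/2n^2$ give at most $\tau/2n$. There are $O(n^{2/3})$ other frequencies, all of size $O(n^{-1/3})$. For each, record which square of a grid of diameter $\tau/(2nb(\theta))$ contains $\sum_{k\in W}x_ke^{\mathrm ik\theta}$. These records define cells with the required property.

Each record has $O(n^4b(\theta)^2/\tau^2)$ possible values. By (2), the logarithm of the number of cells is at most
$$\sum_\theta\Big(cn^{1/3}-\frac{(1-2\gamma)\delta n\theta^2}p\Big)_++o(n)=\frac{R(c)}{\sqrt{1-2\gamma}}\,|W|+o(n).\qquad\square$$

### 4.2 From distance to a statistical bound

An algorithm might still learn about $X$ from the fluctuations of $S$, through their covariance or through arithmetic constraints. To rule this out, we show that they are as spread out as those of independent fair coins, up to a factor $e^{o(n)}$.

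Let $d=\lfloor pn+\sqrt{n\ln n}\rfloor$. Call a trace *short* if its length is at most $d$, and *long* otherwise. By Hoeffding's inequality, a trace is long with probability at most $n^{-2}$. The following is proved in Appendix B.

**Lemma 4.3.** *There is an integer $K\ge1$ such that the following holds uniformly for all $k\ge n^K/2$ and all but a fraction $o(1)$ of strings $x$. Let $S'\in\mathbb Z^d$ be the sum of $k$ independent traces of $x$, each conditioned to be short. With probability $1-o(1)$, we have $\|S'-\mathbb ES'\|_2^2\le(1+o(1))dk/4$, and the value taken by $S'$ has probability at most $e^{o(n)}(\pi ek/2)^{-d/2}$.*

*Proof of Theorem 4.1.* The probability that the restriction of $X$ to $W$ is alone in its cell is $e^{-\Omega(n)}$. This gives (a).

For (b), the case $m<n^K$ is treated in Appendix C, so let $m\ge n^K$. We may assume that the algorithm is deterministic. Let $k$ be the number of short traces, $S'$ their sum, and $\mu$ the mean of a short trace of $X$. With probability $1-o(1)$ we have $k=(1-o(1))m$.

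Given $X$, the vector $S-mMX-(S'-k\mu)$ is the centered sum of $(Y-\mu)1_{\{Y\text{ long}\}}$ over the traces $Y$. Its expected squared norm is at most $m/n$. By Lemma 4.3, with probability $1-o(1)$,
$$\|S-mMX\|_2\le(1+o(1))\sqrt{dm}/2.$$
Also with probability $1-o(1)$, no trace has a column $j\ge d$ that comes from $W$. Let $\mathcal G$ be the intersection of these events with those of Lemma 4.3.

Condition on $X$ outside $W$, on which traces are long, and on the deletion patterns of the long traces. Within a cell, $mMX$ moves by at most $m\tau\le\sqrt m$. So on $\mathcal G$, the first $d$ entries of $S$ lie in a ball of radius $(1+o(1))\sqrt{dm}/2$ that depends only on the cell, and the other entries are fixed. By comparing volumes, such a ball has at most $e^{o(n)}(\pi em/2)^{d/2}$ integer points. Thus on $\mathcal G$ the vector $S$ has at most
$$2^{|W|}e^{-\Omega(n)}(\pi em/2)^{d/2}$$
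possible values.

For each value the algorithm names one string. Under our conditioning, this string and the value of $S$ determine $S'$. So the probability that $X$ is this string, $S$ is this value, and $\mathcal G$ holds is at most $2^{-|W|}e^{o(n)}(\pi ek/2)^{-d/2}$. Summing over the values, the algorithm succeeds with probability at most $e^{-\Omega(n)}+\Pr[\mathcal G^c]=o(1)$. □

## 5 Conclusion

Column sums determine a random string as soon as they can carry one bit per symbol at its far end, and minimizing $L_1$ distance attains this threshold. Randomness of the input, which helps greatly when whole traces are available, saves at most a constant factor in the exponent here.

Three questions remain. Our upper bound uses compactness and gives no estimate for the width of the threshold. We do not know whether the threshold can be reached in time polynomial in the number of traces. Finally, Theorem 4.1 shows that the constant for worst-case strings is at least $\kappa$, but we do not know its value.

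## References

[1] T. Batu, S. Kannan, S. Khanna, and A. McGregor. Reconstructing strings from random traces. In *Proc. SODA*, pp. 910–918, 2004.

[2] P. Borwein and T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.*, 46(4):1323–1346, 1997.

[3] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 79(1):22–46, 1999.

[4] A. Burudgunte, P. Valiant, and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

[5] X. Chen, A. De, C. H. Lee, and R. A. Servedio. Trace reconstruction from local statistical queries. arXiv:2407.11177, 2024.

[6] A. De, R. O'Donnell, and R. A. Servedio. Optimal mean-based algorithms for trace reconstruction. *Ann. Appl. Probab.*, 29(2):851–874, 2019.

[7] W. F. Donoghue. The lattice of invariant subspaces of a completely continuous quasi-nilpotent transformation. *Pacific J. Math.*, 7:1031–1035, 1957.

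[8] W. Hirt and J. L. Massey. Capacity of the discrete-time Gaussian channel with intersymbol interference. *IEEE Trans. Inform. Theory*, 34(3):380–388, 1988.

[9] M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.*, 180(2):773–822, 2014.

[10] N. Holden and R. Lyons. Lower bounds for trace reconstruction. arXiv:1808.02336, 2018.

[11] N. Holden, R. Pemantle, Y. Peres, and A. Zhai. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. arXiv:1801.04783, 2018.

[12] T. Holenstein, M. Mitzenmacher, R. Panigrahy, and U. Wieder. Trace reconstruction with constant deletion probability and related results. In *Proc. SODA*, pp. 389–398, 2008.

[13] S. Kittle. Absolute continuity of self similar measures. arXiv:2103.12684, 2021.

[14] F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In *Proc. STOC*, 2017.

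[15] OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math, 2026.

[16] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81:73–205, 1995.

## A Proofs of Lemmas 3.1 and 3.5

*Proof of Lemma 3.1.* Let $w_K$ be obtained by integrating $\sum_{k<K}f_k\varphi_k$ twice from $0$. By (3), its Laplace transform is $\zeta^{-2}(1-z)\sum_{k<K}f_kz^k$. On the line $\operatorname{Re}\zeta=1$ we have $1-|z|^2=2|\zeta+\frac12|^{-2}$, so this transform is $O(1/|\zeta|)$ uniformly in $K$. By dominated convergence and Plancherel's theorem, $e^{-t}w_K$ converges in $L^2(0,\infty)$ to a function $e^{-t}w$.

The transform of $w$ is $\zeta^{-2}(1-z)f(z)$, which is $O(e^{-T\zeta})$ as $\zeta\to+\infty$. The contribution of $t>T$ obeys the same bound. So $\int_0^Tw(t)e^{\zeta(T-t)}dt$ is an entire function of exponential type that is bounded on the positive axis and on the left half-plane. By the Phragmén–Lindelöf and Liouville theorems it is constant, and letting $\zeta\to-\infty$ shows that it is zero.

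Hence $w=0$ on $(0,T)$, and $\sum_{k<K}f_k\langle\varphi_k,e\rangle=\langle w_K,e''\rangle\to0$. □

*Proof of Lemma 3.5.* Let $Cs<\ell\le Cs+s$, and let $f$ be a real polynomial of degree less than $s$. Put $F=\sum_kf_ku_{\ell-k}$ and $\Lambda=\|f\|_2+\|F\|$. We first show that, for any $\gamma>0$, a large enough $C$ ensures
$$|f(0)|\le\gamma\Lambda\quad\text{for all large }s. \tag{6}$$

Extend $F$ by zero to $(0,\infty)$. The function $\sum f_k\varphi_k-A^\ell F$ vanishes on $(0,T)$ and has norm at most $\Lambda$. Taking Laplace transforms, for $\operatorname{Re}\zeta\ge\frac12$,
$$|(1-z)f(z)|\le\big(|z|^\ell+e^{-T\operatorname{Re}\zeta}\big)\Lambda.$$
Let $h=\ell^{-1/2}$, and consider discs centered at $1-2h$. On the disc of radius $h$ we have $|z|\le1-h$ and $\operatorname{Re}\zeta\ge\frac1{3h}-\frac12$. So there $|f|\le e^{-4a\sqrt\ell}\Lambda$, where $a>0$ depends only on $T$.

Fix $K\ge4$ and take $C\ge K^2/a$. On the disc of radius $K^2h$ we have $|f|\le\sqrt s\,e^{K^2hs}\Lambda\le e^{2a\sqrt\ell}\Lambda$. The three circles theorem gives $|f|\le e^{-a\sqrt\ell}\Lambda$ on the disc of radius $Kh$. This disc contains an arc of the unit circle of length $Kh$. On the rest of the circle, use $\ln y\le y^2/2$ and Parseval's identity. Subharmonicity of $\ln|f|$ then gives $\ln(|f(0)|/\Lambda)\le\frac12-\frac{aK}{2\pi}$. Taking $K$ large proves (6).

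By (6) and the Hahn–Banach theorem, there are $\alpha$ and $e$ of norm at most $\gamma$ such that $f(0)=\langle\alpha,f\rangle+\langle e,F\rangle$ for all such $f$. Hence $(U_{Cs,\ell}+N)(e)$ estimates $\xi_\ell$ with mean square error at most $\gamma^2(v+1)$.

Round this estimate to the translate of $\mathbb Z$ containing $\xi_\ell$. The error is an integer variable with second moment at most $4\gamma^2(v+1)$, so its entropy is at most $\eta$ if $\gamma$ is small. The chain rule, with $\ell$ running downward from $Cs+s$, shows that the coefficients of the block have entropy at most $\eta s$ given $U_{Cs,Cs+s}+N$. □

## B Proof of Lemma 4.3

Let $Y\in\{0,1\}^d$ be a short trace of $x$, with mean $\mu$ and covariance $\Sigma$. Let $\mathbf e_j$ be the $j$th unit vector.

**Claim B.1.** *For all but a fraction $o(1)$ of strings and every $j<d$,*
$$\sum_y\min\big(\Pr[Y=y],\Pr[Y=y+\mathbf e_j]\big)\ge n^{-O(1)}.$$

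*Proof.* We may assume that all runs in $x$ have length $O(\ln n)$. Choose $i=jn/d+O(\ln n)$ with $j\le i\le n-2$ and $x_i\ne x_{i+1}$. Consider deletion patterns that keep $j$ of the first $i$ positions, exactly one of $i$ and $i+1$, and $\min(n-i-2,\,d-j-1)$ of the later positions.

Each of the two binomial counts, with $l$ trials, is within $O(\sqrt{l\ln n}+\ln n)$ of its mean. The bound $\Pr[\mathrm{Bin}(l,p)=a]\ge e^{-(a-pl)^2/(lp\delta)}/(l+1)$, valid for $l\ge1$ and $0\le a\le l$, shows that these patterns have probability at least $n^{-O(1)}$. Exchanging the fates of $i$ and $i+1$ preserves probability and flips only column $j$. □

Pairing $y$ with $y+\mathbf e_j$, we get, for $\theta\in[-\pi,\pi]^d$,
$$\theta^{\mathsf T}\Sigma\theta\ge n^{-O(1)}\|\theta\|_\infty^2,\qquad|\mathbb Ee^{\mathrm i\langle\theta,Y\rangle}|\le1-n^{-O(1)}\|\theta\|_\infty^2. \tag{7}$$

**Claim B.2.** *For all but a fraction $o(1)$ of strings, $\ln\det(4\Sigma)=o(n)$ and $\operatorname{tr}\Sigma^2=o(n^2)$.*

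*Proof.* Take $x$ uniform, put $\epsilon_i=2x_i-1$, and extend this sequence by independent random signs. For distinct $j,k<pn-n^{3/4}$ let $G_{jk}=\mathbb E[\epsilon_{\pi_j}\epsilon_{\pi_k}\mid\epsilon]$, and let $G_{jj}=0$. The corresponding block of $4\Sigma$ equals $\mathrm{Id}+G$, up to a matrix of rank one and entrywise errors $O(n^{-2})$.

Let $b_a$ be the probability mass function of a sum of $a$ of the geometric variables. By (5) and Parseval's identity, $\|b_a\|_2^2=O(a^{-1/2})$ and $\|b_a-b_{a+1}\|_2^2=O(a^{-3/2})$. For $j<k$,
$$G_{jk}=\sum_{i<i'}b_{j+1}(i+1)\,b_{k-j}(i'-i)\,\epsilon_i\epsilon_{i'},$$
and the products $\epsilon_i\epsilon_{i'}$ are orthonormal. Writing $a=\min(j,k)+1$ and $a'=|j-k|+1$, we obtain for all $j,k$
$$\mathbb E(G_{jk}-G_{j,k+1})^2=O\big(a^{-1/2}a'^{-3/2}+a^{-3/2}a'^{-1/2}\big).$$
These bounds sum to $O(\sqrt n)$. So with probability $1-o(1)$, the Frobenius norm of $G\nabla$ is at most $n^{1/3}$, where $\nabla$ is the first difference matrix.

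All but $O(n^{0.9})$ singular values of $\nabla$ exceed $n^{-0.1}$. Thus $G$ is a matrix of rank $O(n^{0.9})$ plus one of Frobenius norm at most $n^{0.44}$. It follows that all but $O(n^{0.9})$ eigenvalues of $4\Sigma$ are $1+O(n^{-0.01})$. The others are at least $n^{-O(1)}$ by (7), and they sum to $o(n)$ because $\operatorname{tr}(4\Sigma)\le d$. Both assertions follow. □

*Proof of Lemma 4.3.* The variable $\|S'-k\mu\|_2^2/k$ has mean at most $d/4$ and variance at most $2\operatorname{tr}\Sigma^2+n^2/k=o(n^2)$. This gives the first assertion.

Let $Q(s)=(s-k\mu)^{\mathsf T}(k\Sigma)^{-1}(s-k\mu)$. Then $Q(S')$ has mean $d$ and variance at most $2d+n^{O(1)}/k$. For large $K$, it therefore suffices to bound $\Pr[S'=s]$ when $Q(s)=d+o(n)$.

Put $t=(k\Sigma)^{-1}(s-k\mu)$, so that $\|t\|_1\le n^{O(1)}k^{-1/2}$. Let $\Pr_t$ refer to the law of $Y$ tilted by $e^{\langle t,Y\rangle}$. A Taylor expansion gives
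$$\Pr[S'=s]=e^{-\langle t,s-k\mu\rangle}\big(\mathbb Ee^{\langle t,Y-\mu\rangle}\big)^k\,{\Pr}_t[S'=s]=e^{-Q(s)/2+o(1)}\,{\Pr}_t[S'=s].$$
Tilting changes probabilities by a factor $1\pm n^{O(1)}k^{-1/2}$. So Claim B.1 and (7) persist, and the covariance changes by a factor $1+o(1)$ as a quadratic form.

Let $\psi$ be the tilted characteristic function. Then $\Pr_t[S'=s]\le(2\pi)^{-d}\int_{[-\pi,\pi]^d}|\psi|^k$. By (7), the region $\|\theta\|_\infty>k^{-1/3}$ contributes at most $\exp(-k^{1/3}n^{-O(1)})\le k^{-d}$. On the remaining region, with $Y'$ an independent copy of $Y$,
$$|\psi(\theta)|^2=\mathbb E_t\cos\langle\theta,Y-Y'\rangle\le\exp\big(-(1-o(1))\theta^{\mathsf T}\Sigma\theta\big).$$
Integrating and using Claim B.2 gives $\Pr_t[S'=s]\le e^{o(n)}(\pi k/2)^{-d/2}$. Multiplying by $e^{-Q(s)/2}$ completes the proof. □

## C Polynomially many traces

We prove Theorem 4.1(b) for $m<n^K$. Holden and Lyons [10, Proposition 1.5] show that, for some $a=a(\delta)>0$, a random string is reconstructed from $\lceil a\ln^{9/4}n/\sqrt{\ln\ln n}\rceil$ whole traces with probability at most $\exp(-n^{0.15})$. We may therefore assume $m\ge\ln^2n$.

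Let $f(z)=\prod_{l<K}(1-z^{2^l})$, the block of signs used in [12]. Pack $\Omega(n)$ disjoint intervals of length $2^K$ into the middle third of the string. Call $x'$ a *neighbor* of $x$ if $x'-x$ equals $\pm f$ on one of these intervals and is zero elsewhere. Since $f$ has a zero of order $K$ at $1$, equation (1) gives $\|M(x'-x)\|_2^2=O(n^{-K})$.

Group the positions into pairs $\{2a,2a+1\}$. All but a fraction $o(1)$ of strings have $\Omega(n)$ neighbors, and have unequal bits in at least a third of any $\lceil\sqrt n\rceil$ consecutive pairs. Fix such an $x$ and a neighbor $x'$. Write $P_x$ and $P_{x'}$ for the laws of $S$.

Call a pair *free* in a trace if it avoids the altered interval, its two bits differ, and exactly one of them is kept. Condition on all deletion patterns, except for which member of each free pair is kept. Let $N_j$ count the traces in which column $j$ comes from a free pair. Under $x$, each $S_j$ is a constant plus $B_j$, where the $B_j\sim\mathrm{Bin}(N_j,1/2)$ are independent. Under $x'$, this law is translated by the sum $w$ of the $m$ traces of $x'-x$, and
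$$\mathbb E\|w\|_2^2\le2^Km+m^2\|M(x'-x)\|_2^2=O(m).$$

With probability $1-o(1)$, the vector $w$ is supported in $[pn/4,3pn/4]$ and $\|w\|_2^2\le m\ln\ln n$. By the local limit theorem for binomials, each column in that range comes from a free pair with probability $\Omega(1)$. Chernoff bounds then show that, with probability $1-o(1)$, all these columns have $N_j=\Omega(m)$ and $B_j\in[N_j/3,2N_j/3]$.

On these events, expand the conditional log-likelihood ratio $\sum_j\ln\big[\binom{N_j}{B_j-w_j}/\binom{N_j}{B_j}\big]$ to first order in $w$. The linear term has mean zero, by the symmetry of each $B_j$ about $N_j/2$, and has variance $O(\|w\|_2^2/m)$. The remainder is $O(\|w\|_2^2/m)$. So the conditional likelihood ratio is at least $n^{-1/4}$ with probability $1-o(1)$. Consequently, for every set $E$ of values of $S$,
$$P_x(E)\le n^{1/4}P_{x'}(E)+o(1).$$

Take $E=\{s:P_{x'}(s)<n^{-1/2}P_x(s)\}$. Then $P_{x'}(E)\le n^{-1/2}$, so $P_x(E)=o(1)$, uniformly over the neighbors. By Markov's inequality, with probability $1-o(1)$ at least half of the neighbors satisfy $P_{x'}(S)\ge n^{-1/2}P_x(S)$. In that case the true string has posterior probability $O(n^{-1/2})$. Every algorithm therefore succeeds with probability $o(1)$. □
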